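# Expected RIP: A Short Proof for the Modulated Wideband Converter

Claude

*Autonomous unpublished manuscript*

*Abstract*—Mishali and Eldar proved that the sensing matrix of the modulated wideband converter has the expected restricted isometry property, with a probability governed by three correlation measures of its sign patterns. Their proof rests on a fourth-moment calculation that was deferred to a technical report. We give a short, self-contained proof with the same hypotheses and constants, for real and complex signals alike. The idea is to multiply two channel outputs before taking absolute values. Each mixed monomial in the product is orthogonal to all the other monomials, so the bound can be read off from the identities of Pythagoras and Parseval.

*Index Terms*—Compressed sensing, expected restricted isometry property, modulated wideband converter, sign symmetry.

## I. INTRODUCTION

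A wideband signal that occupies only a few narrow bands can be sampled far below its Nyquist rate. The modulated wideband converter (MWC) [1] does so with a bank of channels, each driven by a periodic sign pattern. The channels are few and the patterns are fixed in hardware. A useful conditioning guarantee must therefore apply to a given matrix and have explicit constants.

Mishali and Eldar obtained such a guarantee in [2, Th. 2]. They introduced the expected restricted isometry property (ExRIP), which asks that the energy of a random sparse signal be nearly preserved with high probability, and they bounded this probability for the MWC. The proof, which they describe as somewhat tedious, is given in the report [3].

This paper proves their theorem from a single orthogonal expansion. Section II sets up the sensing matrix, and Section III reviews the earlier arguments. In Section IV we state the theorem and prove it, using only Pythagoras' theorem, basic properties of the discrete Fourier transform (DFT), and Chebyshev's inequality.

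## II. THE MODULATED WIDEBAND CONVERTER

We recall the part of the model [1], [2] that enters the theorem.

### A. Sensing

Each of $m$ channels multiplies the input by a periodic waveform, filters the product and samples it. One period of the $i$th waveform is described by a column vector $\mathbf S_i\in\{\pm1\}^M$, where $M\ge2$. Let $\mathbf S$ be the $m\times M$ matrix with rows $\mathbf S_i^T$. The scaled sensing matrix is

$$\mathbf\Phi=\frac{\mathbf{SF}}{\sqrt{mM}},\qquad \mathbf F_{nj}=e^{-2\pi\sqrt{-1}\,nj/M},\quad 0\le n,j<M. \tag{1}$$

In [2] the columns of $\mathbf F$ may be permuted. Their order is immaterial here, because the signal distribution below is invariant under permutations.

### B. Conditioning

Reconstruction requires finding a sparse vector $\mathbf u\in\mathbb C^M$ from $\mathbf{\Phi u}$. The conditioning of this problem is assessed through the inequality

$$(1-\delta_K)\|\mathbf u\|^2\le\|\mathbf{\Phi u}\|^2\le(1+\delta_K)\|\mathbf u\|^2 \tag{2}$$

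for vectors with $K$ nonzeros, where $1\le K\le M$ and $\delta_K>0$. In terms of the gain $Z=\|\mathbf{\Phi u}\|/\|\mathbf u\|$, it reads $|Z^2-1|\le\delta_K$.

## III. KNOWN APPROACHES

### A. Statistical Isometry Guarantees

Calderbank, Howard and Jafarpour [4] established (2) with high probability for deterministic matrices and random supports. They require the columns to form a group under entrywise multiplication, which those of $\mathbf{SF}$ generally do not.

Mishali and Eldar [2], [3] avoided this requirement by randomizing the nonzero values as well, and computing $\mathbb E\{Z^2\}$ and $\mathbb E\{Z^4\}$. The theorem below and this two-moment strategy are theirs, and we know of no other proof of the theorem. We rely on the account of their proof in [2], and have not examined the calculation in [3].

### B. Moments of Quadratic Forms

Since $Z^2$ is a quadratic form in $\mathbf u/\|\mathbf u\|$, general variance formulas are relevant. The case of independent random signs is classical; see Hutchinson [5]. The closest result we know is that of Guédon, Lytova, Pajor and Pastur [6, (2.5), (2.8), (2.9)], for real vectors whose distribution is invariant under permutations and sign changes. They obtain the mixed fourth moment by expanding the norm, as we also do. They then write out the four-index moment tensor and contract it with the matrix of the form.

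The MWC involves complex signals, which that formula does not cover. The method can be adapted. One derives the complex moment tensor, contracts it with two copies of $\mathbf\Phi^H\mathbf\Phi$, converts the resulting sums over columns into correlations of rows, and regroups the terms.

The next section uses the same symmetries, but needs neither the tensor nor the Gram matrix. It borrows the classical device of computing a fourth moment as the second moment of a product, familiar from $L^4$ estimates for trigonometric sums. Our contribution is the observation that, for two MWC channels, this device produces the bound of [2] directly, term by term.

## IV. CONDITIONING OF THE MWC

### A. The ExRIP

*Definition 1 ([2]):* Draw the support of $\mathbf u$ uniformly among the $K$-element subsets of the $M$ coordinates, and fill it with i.i.d. nonzero values independent of the support. The matrix $\mathbf\Phi$ has the ExRIP with probability at least $p$ if this $\mathbf u$ satisfies (2) with probability at least $p$.

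The sign patterns enter through three measures from [2]:

$$\begin{aligned}
\alpha&=\frac1{m^2M^2}\sum_{i,k=1}^m(\mathbf S_i^T\mathbf S_k)^2,\\
\beta&=\frac1{m^2M^3}\sum_{i,k=1}^m\|\mathbf S_i\odot\mathbf S_k\|^2,\\
\gamma&=\frac1{m^2M^2}\sum_{i,k=1}^m(\mathbf S_i^T\mathbf S_k^-)^2.
\end{aligned} \tag{3}$$

The symbol $\odot$ denotes cyclic convolution, and $\mathbf S_k^-[n]=\mathbf S_k[-n \bmod M]$. The signal enters through

$$B_K=\mathbb E\left\{\frac{|\sum_j u_j^2|^2}{\|\mathbf u\|^4}\right\},\qquad
C_K=\mathbb E\left\{\frac{\sum_j|u_j|^4}{\|\mathbf u\|^4}\right\}. \tag{4}$$

We write $\rho_M=M/(M-1)$. A real or complex random variable $\xi$ is *symmetric* if $-\xi$ has the same distribution as $\xi$.

*Theorem 1 (Mishali and Eldar [2, Th. 2]):* If the nonzero values are symmetric, then the matrix (1) has the ExRIP with probability at least $p=1-V/\delta_K^2$, where

$$V=(1-C_K)\rho_M(1+\alpha-2\beta)+(B_K-C_K)\rho_M(\gamma-\beta)+C_KM\beta-1. \tag{5}$$

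### B. Proof of Theorem 1

Put $\mathbf x=\sqrt M\,\mathbf u/\|\mathbf u\|$ and $\mathbf y=\mathbf{SFx}/M$. These vectors are bounded, so all their moments exist, and

$$Z^2=\frac1m\sum_{i=1}^m|y_i|^2,\qquad Z^4=\frac1{m^2}\sum_{i,k=1}^m|y_iy_k|^2. \tag{6}$$

*1) The signal.* Permuting the coordinates of $\mathbf u$, or negating any one of them, preserves its norm and its distribution. The same is therefore true of $\mathbf x$. Since $\|\mathbf x\|^2=M$, permutations give $\mathbb E\{|x_j|^2\}=1$. Negating $x_j$ gives $\mathbb E\{x_j\bar x_l\}=0$ for $j\ne l$. Permutations also show that

$$a=\mathbb E\{|x_jx_l|^2\},\qquad b=\mathbb E\{x_j^2\bar x_l^2\},\qquad c=\mathbb E\{|x_j|^4\}$$

do not depend on the choice of $j\ne l$.

The quantities $(\sum_j|x_j|^2)^2$ and $|\sum_jx_j^2|^2$ have means $M^2$ and $M^2B_K$. Each expands into $\sum_j|x_j|^4$, whose mean is $M^2C_K$, plus $M(M-1)$ terms of mean $a$ or $b$, respectively. Hence

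$$a=(1-C_K)\rho_M,\qquad b=(B_K-C_K)\rho_M,\qquad c=C_KM. \tag{7}$$

*2) The patterns.* Fix two channels $i,k$, possibly equal, and let $\mathbf f,\mathbf g$ be the corresponding rows of $\mathbf{SF}/M$. The DFTs of the real vectors $\mathbf S_i$, $\mathbf S_k$, $\mathbf S_k^-$ and $\mathbf S_i\odot\mathbf S_k$ have entries $Mf_j$, $Mg_j$, $M\bar g_j$ and $M^2f_jg_j$. Parseval's identity, $\mathbf{FF}^H=M\mathbf I$, then gives $\|\mathbf f\|=\|\mathbf g\|=1$ and

$$\begin{aligned}
\alpha_{ik}&:=\Big|\sum_jf_j\bar g_j\Big|^2=(\mathbf S_i^T\mathbf S_k)^2/M^2,\\
\beta_{ik}&:=\sum_j|f_jg_j|^2=\|\mathbf S_i\odot\mathbf S_k\|^2/M^3,\\
\gamma_{ik}&:=\Big|\sum_jf_jg_j\Big|^2=(\mathbf S_i^T\mathbf S_k^-)^2/M^2.
\end{aligned} \tag{8}$$

By (3), their averages over the $m^2$ pairs $(i,k)$ are $\alpha,\beta,\gamma$. Moreover, $\mathbb E\{|y_i|^2\}=\|\mathbf f\|^2=1$, so $\mathbb E\{Z^2\}=1$.

*3) The product.* Multiplying the two outputs gives

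$$y_iy_k=\sum_{j<l}(f_jg_l+f_lg_j)\,x_jx_l+\sum_jf_jg_j\,x_j^2. \tag{9}$$

Each mixed monomial $x_jx_l$ is orthogonal to every other monomial $w$ in (9). Indeed, $w$ omits at least one of $x_j,x_l$, and negating that coordinate shows that $\mathbb E\{x_jx_l\bar w\}=0$. By Pythagoras' theorem,

$$\begin{aligned}
\mathbb E\{|y_iy_k|^2\}
&=a\sum_{j<l}|f_jg_l+f_lg_j|^2+\mathbb E\Big\{\Big|\sum_jf_jg_jx_j^2\Big|^2\Big\}\\
&=a\sum_{j\ne l}\big(|f_j|^2|g_l|^2+f_j\bar g_j\,\bar f_lg_l\big)+b\sum_{j\ne l}f_jg_j\,\bar f_l\bar g_l+c\,\beta_{ik}\\
&=a(1+\alpha_{ik}-2\beta_{ik})+b(\gamma_{ik}-\beta_{ik})+c\,\beta_{ik}.
\end{aligned} \tag{10}$$

For the last equality, the three products in the middle line sum over all $(j,l)$ to $1$, $\alpha_{ik}$ and $\gamma_{ik}$, and in each case the omitted diagonal $j=l$ contributes $\beta_{ik}$.

Averaging (10) over $(i,k)$ and using (6) and (7), we obtain $\mathbb E\{Z^4\}=V+1$. Thus $Z^2$ has mean $1$ and variance $V$, and Chebyshev's inequality yields

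$$\Pr\{|Z^2-1|>\delta_K\}\le V/\delta_K^2. \qquad\blacksquare$$

### C. Interpreting the Bound

The proof accounts for each term of (5). The first is the energy of the mixed monomials $x_jx_l$. The second comes from the correlation between distinct squares $x_j^2$ and $x_l^2$. The third is the energy of the individual squares, and the final $-1$ removes the squared mean.

No supports were counted, and the signal model was used only through its invariance under permutations and sign changes. The bound therefore holds, with the constants (4), for every nonzero random vector having these symmetries. One example is a fixed list of $K$ nonzero amplitudes, assigned to distinct positions uniformly at random and given independent fair signs. Likewise, the patterns were used only as real vectors with $\|\mathbf S_i\|^2=M$, so they need not be binary.

As in [2], the conclusion concerns the energy of a random sparse signal. A guarantee for a particular recovery algorithm is a separate question.

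## REFERENCES

[1] M. Mishali and Y. C. Eldar, "From theory to practice: Sub-Nyquist sampling of sparse wideband analog signals," *IEEE J. Sel. Topics Signal Process.*, vol. 4, no. 2, pp. 375–391, 2010. arXiv:0902.4291.

[2] M. Mishali and Y. C. Eldar, "Expected RIP: Conditioning of the modulated wideband converter," in *Proc. IEEE Information Theory Workshop*, 2009. arXiv:0909.5179.

[3] M. Mishali and Y. C. Eldar, "Expected RIP: Conditioning of the modulated wideband converter," CCIT Report no. 736, Dept. of Electrical Engineering, Technion, Jul. 2009.

[4] R. Calderbank, S. Howard, and S. Jafarpour, "Construction of a large class of deterministic sensing matrices that satisfy a statistical isometry property," *IEEE J. Sel. Topics Signal Process.*, vol. 4, no. 2, pp. 358–374, 2010. arXiv:0910.1943.

[5] M. F. Hutchinson, "A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines," *Commun. Statist. Simulation Comput.*, vol. 18, no. 3, pp. 1059–1076, 1989.

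[6] O. Guédon, A. Lytova, A. Pajor, and L. Pastur, "The central limit theorem for linear eigenvalue statistics of the sum of independent matrices of rank one," arXiv:1310.2506, 2013.
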